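# Competing Model-Targeted Poisoning Attacks: Convergence to a Median, and When Overshooting Never Helps

Claude

*Autonomous unpublished manuscript*

## Abstract

The poisoning attack of Suya et al. steers a convex learner to a target model by repeatedly adding the point of maximum loss difference. We ask what happens when several adversaries run this attack on one training set, and whether each should aim at the model it actually wants. The trained model converges to a regularized weighted median of the targets in the loss-based distance. Any limit that one adversary could produce by another strategy, it can also produce by changing its target. We then determine when such a change never brings an adversary closer to its true target. For robust linear regression, this holds on exactly three families of feature domains: a family built on one-hot features, pairwise comparisons, and one exceptional family in dimension three. For logistic regression in dimension at least two, it holds on no domain. As a by-product, minimizing total distance is a strategyproof facility location rule in $\ell_\infty^d$ for every $d$, a setting where the coordinate-wise median loses a factor approaching 3.

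## 1 Introduction

A training set that is open to one attacker is usually open to others. Rival spammers feed the same filter, and rival vendors submit comparisons to the same ranking system. Each wants a different model, and each sees the effect of the others when the model is retrained.

Suya et al. (2021) gave a model-targeted poisoning attack (MTP) with a convergence guarantee for a lone adversary. MTP needs only the current model and the target, so several adversaries can run it at once. Their guarantee then says nothing, since the model cannot converge to every target.

The choice of target also becomes strategic. Suya et al. observed experimentally that a target with more error than required can reach a goal with fewer points. An adversary that cannot get its preferred model has a similar reason to overshoot. We call a learner *truthful* if aiming elsewhere never helps.

**Contributions.** We identify the limit of competing attacks for every convex Lipschitz loss (Theorem 1). It is a median in the loss-based distance, which Suya et al. introduced to measure convergence. We show that MTP with a suitable target matches any other strategy under which the models converge (Theorem 2).

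Our main result classifies the feature domains on which robust regression is truthful, and shows that logistic regression is never truthful in dimension at least two (Theorem 3). The two infinite families in the classification are given by the root systems of types A and C. The positive part also covers SVMs with suitably scaled targets, and it yields an optimal facility location mechanism (Corollary 1).

## 2 Problem Setup

Models are vectors $\theta\in\mathbb R^d$ and data points are pairs $z=(x,y)\in\mathcal X\times\mathcal Y$. The loss $l(\theta;z)$ is nonnegative, convex and $G$-Lipschitz in $\theta$. Given a multiset $\mathcal D$, the model builder minimizes
$$\frac1{|\mathcal D|}\sum_{z\in\mathcal D}l(\theta;z)+\lambda R(\theta),$$
where $\lambda>0$ and the regularizer $R$ is differentiable and 1-strongly convex.

The *loss-based distance* is
$$D(\theta,p)=\max_{z}\ \big[l(\theta;z)-l(p;z)\big].$$
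We assume the maximum is attained. The function $D$ is convex in $\theta$ and $G$-Lipschitz in each argument, and $D(p,p)=0$.

Training starts from a nonempty clean set $\mathcal D_c$. There are $m$ adversaries, and round $t=1,2,\dots$ has three steps:

1. The builder trains on all data so far and releases $\theta_t$.
2. Adversary $i$ adds $n_i\ge1$ points. It *runs MTP with target $p_i$* if these are copies of a point $z_{t,i}$ maximizing $l(\theta_t;z)-l(p_i;z)$.
3. A further $n_0\ge0$ clean points are drawn independently from a distribution $P$.

Let $n=\sum_{i=0}^m n_i$, and call $w_i=n_i/n$ the *shares*. We assume that $L_P(\theta)=\mathbb E_{z\sim P}\,l(\theta;z)$ is finite. The process of Suya et al. is the case $m=n_1=1$, $n_0=0$.

**Threat Model.** Adversaries may add any points of $\mathcal X\times\mathcal Y$ but may not remove or alter data. Ties in step 2 are broken arbitrarily. An adversary that deviates from MTP may know everything, including its rivals' targets.

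## 3 Related Work

Koh et al. (2022), Suya et al. (2021) and Lu et al. (2023) study model-targeted poisoning by one adversary. Lu et al. characterize the poisoning ratios at which a target is reachable. In multi-party poisoning (Mahloujifar et al., 2019), one adversary controls several data providers. Dekel et al. (2010) and Hossain and Shah (2020) study agents who misreport the labels of fixed regression inputs. Wu et al. (2025) study exaggeration by agents who compete to influence an averaging receiver.

The closest analogue of our positive results is due to Brandt et al. (2023). For donors with Leontief utilities, they show that myopic spending converges to the Nash welfare maximizer and that this rule is strategyproof. For log loss on a finite set, which is not Lipschitz, $\exp(-D)$ is a Leontief utility.

Minimizing total distance is known to be strategyproof in $\ell_1$, including on the simplex (Goel et al., 2019). It is not even approximately strategyproof in Euclidean space (El-Mhamdi et al., 2023). In $\ell_\infty^d$, the best deterministic guarantee we know of is that of the coordinate-wise median, whose ratio tends to 3 as $d$ grows (Gravin and Jia, 2025; see also Hastings, 2026).

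Several of our tools are borrowed. Theorem 1 uses the standard pairing of a no-regret learner with best responses (Freund and Schapire, 1999), brought to poisoning by Steinhardt et al. (2017). Examining the outcomes available to an agent of small weight follows El-Mhamdi et al. Our exchange inequality is in the style of discrete convex analysis (Murota, 2003), and testing against a sign vector is familiar from $L^1$ estimates (Brezis and Strauss, 1973). The type A step of the classification is close to the analysis of unimodular sets by Heller (1957).

## 4 Poisoning with Several Target Models

We first find the limit of the process, and then ask which target an adversary should choose. All proofs are in Appendix A.

### 4.1 Convergence of Competing Attacks

**Definition 1 (Loss-based median).** $\operatorname{Med}(p_1,\dots,p_m)$ is the unique minimizer of
$$J(\theta)=w_0L_P(\theta)+\sum_{i=1}^m w_iD(\theta,p_i)+\lambda R(\theta).$$

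**Theorem 1.** Suppose every adversary runs MTP. Let $\theta^\star=\operatorname{Med}(p_1,\dots,p_m)$ and $S_0(\theta)=\frac1n\sum_{z\in\mathcal D_c}[l(\theta;z)+\lambda R(\theta)]$. Then
$$\mathbb E\|\theta_{T+1}-\theta^\star\|_2^2\le\frac{2\,(S_0(\theta^\star)-\min S_0)}{\lambda T}+\frac{4G^2(1+\ln T)}{\lambda^2T}.$$

**Theorem 2.** Suppose adversaries $2,\dots,m$ run MTP and adversary 1 adds arbitrary points. Almost surely, if $\theta_t$ converges to a model $q$, then $\operatorname{Med}(q,p_2,\dots,p_m)=q$.

**Proof idea.** Up to a constant, the loss of the point added by adversary $i$ lies below $D(\cdot,p_i)$ and touches it at the current model. Retraining is therefore follow-the-leader on tight lower bounds for $J$.

**Implications of Theorems 1 and 2.** The targets need not be attainable, and the rate has no explicit dependence on the dimension. Whatever an adversary wants from the limiting model, it only has to choose a target for MTP.

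For $m=1$, the condition $\operatorname{Med}(q)=q$ says that for all $\theta$,
$$n_1\big[D(\theta,q)+\lambda(R(\theta)-R(q))\big]\ \ge\ n_0\big[L_P(q)-L_P(\theta)+\lambda(R(q)-R(\theta))\big].$$
This is the lower bound of Suya et al. (their Theorem 2), applied per round. Thus MTP attains that bound when clean data arrive alongside the poison.

### 4.2 When to Aim at the True Target

**Definition 2 (Truthful learner).** A loss, domain and regularizer form a *truthful* learner if
$$D\big(\operatorname{Med}(p_1,p_2,\dots,p_m),\,p_1\big)\le D\big(\operatorname{Med}(q,p_2,\dots,p_m),\,p_1\big)\tag{1}$$
for all $\lambda>0$, $P$, $m$, shares, targets $p_i$ and alternative targets $q$.

The median is continuous in the shares, so we may allow real shares. By Theorem 2, an adversary facing a truthful learner gains nothing from any unilateral deviation under which the models converge.

From now on, $\mathcal X\subset\mathbb R^d$ is compact and spans $\mathbb R^d$. We call its elements *features* and put
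$$K=\operatorname{conv}(\mathcal X\cup-\mathcal X),\qquad h(\xi)=\max_{g\in K}\langle g,\xi\rangle .$$

By *robust regression* we mean $l(\theta;x,y)=\rho(\langle\theta,x\rangle-y)$ with $y\in\mathbb R$, where $\rho\ge0$ is convex and even and $\rho(r)-|r|$ is constant for large $|r|$. Examples are the absolute loss, the Huber loss and support vector regression. Since $\rho$ is 1-Lipschitz and labels can be taken far away,
$$D(\theta,p)=h(\theta-p).\tag{2}$$

Equation (2) also holds for the hinge loss when $h(p)\le1$. Indeed, with $v=yx$, the loss difference is $\max\{\langle p-\theta,v\rangle,\langle p,v\rangle-1\}$, and the second term is nonpositive. Any classifier can be scaled to satisfy $h(p)\le1$ without changing its decisions.

**Definition 3 (Standard domain).** $\mathcal X$ is *standard* if $K$ is one of the polytopes below and every feature is a multiple of a vector in the corresponding set $E$. Here $e_1,\dots,e_d$ is the usual basis, $e_0=0$, and $i\ne j$.

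| Type | $K$ | $E$ | Example |
|---|---|---|---|
| C | $\operatorname{conv}\{\pm e_i\}$ | $\pm e_i,\ \pm e_i\pm e_j$ $(i,j\ge1)$ | one-hot features |
| A | $\operatorname{conv}E$ | $e_i-e_j$ $(i,j\ge0)$ | all comparisons among $d+1$ items |
| Cube | $[-1,1]^3$ | $\pm e_1,\pm e_2,\pm e_3,\ (\pm1,\pm1,\pm1)$ | two binary attributes and an intercept |

**Theorem 3 (Classification).**

(a) On a standard domain, robust regression with $R=\frac12\|\theta\|_2^2$ is truthful. With the same domain and regularizer, the hinge loss satisfies (1) for every $q$, provided $h(p_i)\le1$ for all $i$.

(b) If robust regression on $\mathcal X$ is truthful for some regularizer, then an invertible linear map takes $\mathcal X$ to a standard domain.

(c) If $d\ge2$, logistic regression is not truthful on any domain with any regularizer.

**Proof idea.** For (a), suppose a false target gave a closer model. On a standard domain, the two outcomes can be shifted by opposite vectors without increasing the sum of their objectives. This contradicts uniqueness of the minimizers.

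For (b), clean data can hold the model fixed along any feature, and rivals can hold it fixed along any edge of $K$. Truthfulness then forces the vertices of $K$ to form a unimodular system with further constraints, and we classify these systems. For (c), the same constraints would have to hold for the convex hull of the loss gradients at every model, which is impossible.

**Corollary 1.** In $\ell_\infty^d$, the rule that returns the minimizer of $\sum_i\|\theta-p_i\|_\infty$ of least Euclidean norm is strategyproof: no agent can move the outcome closer to its location by misreporting. The same holds for the tropical norm $\max_{0\le i\le d}\xi_i-\min_{0\le i\le d}\xi_i$, where $\xi_0=0$.

The optimal approximation ratio for deterministic strategyproof facility location in these spaces is therefore exactly 1.

## 5 Examples

We report no experiments. The following two SVM instances, both with $R=\frac12\|\theta\|_2^2$, can be solved exactly.

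**A Small Rival Can Erase the Model.** Let $\mathcal X$ be convex and contain $0$, and let $n_0=0$, $m=2$ and $w_1\ge w_2$. Suppose some $(x,y)$ satisfies
$$y\langle p_2,x\rangle\ge1,\qquad y\langle p_1,x\rangle\le-w_1/w_2.$$
Then $p_2$ has zero loss on $(x,y)$, and $p_1$ has zero loss on $(\frac{w_2}{w_1}x,-y)$. Hence
$$w_1D(\theta,p_1)+w_2D(\theta,p_2)\ge w_1\Big(1+\tfrac{w_2}{w_1}y\langle\theta,x\rangle\Big)+w_2\big(1-y\langle\theta,x\rangle\big)=1 .$$
Since $D(0,p_i)\le1$, the median is the zero model. The more confident the dominant target is on a disputed input, the smaller the rival share that causes this collapse.

**Overshooting Can Help by Any Factor.** Let $\mathcal X=[-1,1]^2$, $m=n_1=1$, $n_0=2$, $\mu=3\lambda\le1$ and $0<s<1$. Let $P$ be uniform on $v=(-s,1)$ and $v'=(-1,0)$, both labeled $+1$. By (2), for $\|p\|_1\le1$,
$$3J(\theta)=(1-\langle\theta,v\rangle)_++(1-\langle\theta,v'\rangle)_++\|\theta-p\|_1+\tfrac\mu2\|\theta\|_2^2 .$$

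Aiming at $p=(0,1-s^2)$ gives $\theta=(-s,1-s^2)$, where the subgradient $-\mu v-v'+(-1,\mu s^2)+\mu\theta$ vanishes. Aiming at the rescaled target $q=(0,1)$ gives $q$ itself, where $-v'+(-1,-\mu)+\mu q$ vanishes. Overshooting reduces the distance to $p$ from $s$ to $s^2$.

## 6 Conclusion

Competing MTP attacks compute a median in the loss-based distance. Aiming at one's true target is always optimal only on a short list of domains. The classification is complete for robust regression, and for logistic regression with $d\ge2$. For the hinge loss we have a sufficient condition and a counterexample, but no converse.

Two further cases remain open. If clean data stop arriving, more domains become truthful, including every box, and we have not classified them. We have also not analyzed deviations that keep the model oscillating.

## A Proofs

### A.1 Convergence

**Proof of Theorem 1.** Let $\mathcal C_t$ be the clean points of round $t$, and put
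$$f_t(\theta)=\frac1n\sum_{z\in\mathcal C_t}l(\theta;z)+\sum_{i=1}^m w_i\big[l(\theta;z_{t,i})-l(p_i;z_{t,i})\big]+\lambda R(\theta).$$
Then $\theta_{t+1}$ minimizes $S_t=S_0+f_1+\dots+f_t$, which is $\lambda t$-strongly convex.

Optimality of $\theta_t$ gives $\|\lambda\nabla R(\theta_t)\|_2\le G$ and $0\in\partial S_{t-1}(\theta_t)$. So $S_t$ has a subgradient of norm at most $2G$ at $\theta_t$, and
$$\min S_t\ge\min S_{t-1}+f_t(\theta_t)-\frac{2G^2}{\lambda t}.$$
Summing and using strong convexity again,
$$\frac{\lambda T}2\|\theta_{T+1}-\theta^\star\|_2^2\le S_T(\theta^\star)-\min S_T\le S_0(\theta^\star)-\min S_0+\sum_{t\le T}\big[f_t(\theta^\star)-f_t(\theta_t)\big]+\frac{2G^2(1+\ln T)}\lambda .$$

The $i$th bracket in $f_t$ is at most $D(\theta,p_i)$, with equality at $\theta_t$. The conditional expectation of $f_t(\theta^\star)-f_t(\theta_t)$ given the past is therefore at most $J(\theta^\star)-J(\theta_t)\le0$. ∎

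**Proof of Theorem 2.** Suppose $n_0>0$. By the strong law at rational points and Lipschitz continuity, almost surely the average clean loss converges to $L_P$ at every model. We work on this event, which is not needed if $n_0=0$.

Fix $\theta$. The training objective after round $T$ is no smaller at $\theta$ than at $\theta_{T+1}$. Replacing $\theta_{T+1}$ by $q$ changes its value by $o(1)$.

Each point $z$ of adversary 1 satisfies $l(\theta;z)-l(q;z)\le D(\theta,q)$. For $i\ge2$,
$$l(\theta;z_{t,i})-l(q;z_{t,i})\le D(\theta,p_i)-D(\theta_t,p_i)+G\|\theta_t-q\|_2,$$
and the right side tends to $D(\theta,p_i)-D(q,p_i)$. Averaging over the training set and letting $T\to\infty$ gives $J(\theta)\ge J(q)$, where $J$ has targets $q,p_2,\dots,p_m$. ∎

### A.2 Standard Domains Are Truthful

In each type, every edge of $K$ and every coordinate axis is parallel to a vector in $E$. For type A, this follows from the description of the faces. Put $\xi_0=0$, and let $I^+$ and $I^-$ be the sets of indices at which $\xi_i$ is largest and smallest. The face exposed by $\xi\ne0$ has vertices $e_i-e_j$ with $i\in I^+$ and $j\in I^-$, and is a product of two simplices.

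**Lemma 1.** Suppose $\langle e,u\rangle\langle e,v\rangle\ge0$ for all $e\in E$. Let $\phi$ be a translate of $h$, or a convex function of $\langle e,\cdot\rangle$ for some $e\in E$. Then for all $a$,
$$\phi(a+u)+\phi(a+v)\le\phi(a)+\phi(a+u+v).$$

*Proof.* The second case is one-dimensional convexity.

For the first, the segment $[a,a+v]$ avoids all cones of codimension at least two in the normal fan of $K$, for almost every $a$. Along it, $\nabla h$ jumps only between adjacent vertices. Each jump is parallel to a vector in $E$ and has positive inner product with $v$, so it has nonnegative inner product with $u$.

Thus $\langle\nabla h(a+v)-\nabla h(a),u\rangle\ge0$ almost everywhere. The Lipschitz function $a\mapsto h(a+v)-h(a)$ is therefore nondecreasing in direction $u$. ∎

**Lemma 2.** Let $F$ be a face of $K$ on which $\langle\cdot,\Delta\rangle$ is positive. There is a vector $\sigma$ with $h(\sigma)=1$ and $\langle\cdot,\sigma\rangle=1$ on $F$, such that
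$$\langle e,\sigma\rangle>0\ \Longrightarrow\ \langle e,\Delta\rangle>0\qquad(e\in E).$$

*Proof.* **Type C.** Take $\sigma_i=\operatorname{sign}\Delta_i$, with $\operatorname{sign}0=0$.

**Type A.** Put $\Delta_0=0$. With $I^\pm$ describing $F$, we have $\min_{I^+}\Delta_i>c$, where $c=\max_{I^-}\Delta_j$. Take $\sigma_i=\mathbf 1[\Delta_i>c]-\mathbf 1[0>c]$.

**Cube.** After sign changes, $F=\{g\in K:g_i=1\text{ for }i\in I\}$. Let $I^+=\{i\in I:\Delta_i>0\}$. Positivity on $F$ says that
$$\sum_{i\in I^+}\Delta_i>\sum_{i\notin I^+}|\Delta_i|.$$
If $|I^+|=3$, take $\sigma=\Delta/\|\Delta\|_1$. Otherwise take $\sigma=\mathbf 1_{I^+}/|I^+|$. The implication is clear for $e=\pm e_i$. Since $|I^+|\le2$, a sign vector $e$ with $\langle e,\sigma\rangle>0$ equals $+1$ throughout $I^+$, and so $\langle e,\Delta\rangle>0$. ∎

**Proof of Theorem 3(a).** Let $\theta$ and $\theta'$ be the medians when adversary 1 aims at $p_1$ and at $q$. Suppose that $h(\theta'-p_1)<h(\theta-p_1)$. Then $\Delta=\theta-\theta'$ is positive on the face $F$ exposed by $\theta-p_1$. Take $\sigma$ from Lemma 2.

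For small $\eta>0$, the vectors $u=\eta\sigma$ and $v=\Delta-\eta\sigma$ satisfy the hypothesis of Lemma 1, because $E=-E$ is finite. Let $B$ be $J$ without the term of adversary 1. It is a nonnegative mixture of functions covered by Lemma 1, so
$$B(\theta-\eta\sigma)+B(\theta'+\eta\sigma)\le B(\theta)+B(\theta').$$

Since $K$ is a polytope and $\langle\cdot,\sigma\rangle=1$ on $F$, for small $\eta$ we have
$$D(\theta-\eta\sigma,p_1)=D(\theta,p_1)-\eta.$$
Since $h(\sigma)=1$ and the loss is 1-Lipschitz in the prediction,
$$D(\theta'+\eta\sigma,q)\le D(\theta',q)+\eta.$$

Multiply the last two relations by $w_1$ and add them to the first. We have moved both unique minimizers without increasing the sum of their objectives, which is a contradiction. ∎

**Proof of Corollary 1.** Apply Theorem 3(a) in types C and A with $w_0=0$ and equal shares. As $\lambda\to0$, the median converges to the least-norm minimizer of total distance, and (1) passes to the limit. ∎

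### A.3 A Geometric Condition for Truthfulness

In this subsection, $K$ is any convex body with $0$ in its interior, and $h$ is its support function.

**Definition 4.** $K$ is *locally truthful* for $\mathcal X$ if the rule
$$(p_1,\dots,p_m)\mapsto\arg\min_\theta\ \tfrac12\theta^\top H\theta+\sum_i w_ih(\theta-p_i)\tag{3}$$
satisfies (1) with distance $h(\theta-p)$. This is required for all $m$, all positive weights, and every positive definite $H$ that is a finite nonnegative combination of matrices $xx^\top$ with $x\in\mathcal X$.

**Lemma 3.** If robust regression is truthful, then $\operatorname{conv}(\mathcal X\cup-\mathcal X)$ is locally truthful. If logistic regression is truthful, then $K_{\bar\theta}=\operatorname{conv}\{\nabla l(\bar\theta;z)\}_z$ is locally truthful for every $\bar\theta$.

*Proof.* For regression put $\bar\theta=0$. In both cases,
$$D(\bar\theta+s\theta,\bar\theta+sp)/s\to h(\theta-p)$$
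locally uniformly as $s\downarrow0$, by (2) or by Taylor expansion.

For each feature $x$, some label distribution has expected loss $\text{const}+cu^2+o(u^2)$, where $c>0$ and $u=\langle\theta-\bar\theta,x\rangle$. For regression, take labels uniform on a large interval $[-M,M]$, which gives derivative $u/M$ near zero. For logistic regression, draw labels from the model $\bar\theta$. Mixing these distributions, choose $P$ and $w_0$ so that
$$w_0L_P(\bar\theta+\theta)=\text{const}+\tfrac12\theta^\top H\theta+o(\|\theta\|_2^2).$$

Use adversary weights $sw_i$, targets $\bar\theta+sp_i$ and $\lambda=s^2$. Dividing all weights and $\lambda$ by the total weight makes the shares sum to one without changing the median.

Before this normalization, $s^{-2}J(\bar\theta+s\theta)$ converges locally uniformly, up to additive constants, to the strongly convex objective in (3). The minimizers of these convex functions converge, and (1) passes to the limit. ∎

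Call a vector *admissible* if it is a feature or, when $K$ is a polytope, an edge direction of $K$. A subspace is admissible if admissible vectors span it.

**Lemma 4.** Let $d\ge2$ and let $K$ be locally truthful. Let $W$ be an admissible subspace and $F$ an exposed face with $F\cap W=\emptyset$. Then some $\sigma\in W^\perp$ has $h(\sigma)=1$ and $\langle\cdot,\sigma\rangle=1$ on $F$.

*Proof.* Write $W=W_1+W_2$, where $W_1$ is spanned by the directions of edges $[a_k,b_k]$ and $W_2$ by features $x_j$.

If $\xi$ exposes $[a_k,b_k]$, then a rival with target $-\xi$ and weight 2 contributes, near zero,
$$\text{const}+\langle a_k+b_k,\theta\rangle+|\langle a_k-b_k,\theta\rangle|.$$
If $\xi$ exposes a vertex, the contribution near zero is affine, with gradient along that vertex. The vertices positively span $\mathbb R^d$, so such rivals can cancel all the linear terms. We may thus choose rivals whose total contribution near zero is
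$$B(\theta)=\text{const}+\sum_k|\langle a_k-b_k,\theta\rangle|.$$
If $W_1=0$, we use no rivals. At all points of $W_1^\perp$ near zero, $\partial B$ contains a fixed ball about zero in $W_1$.

Let $Q_Hg$ minimize $\frac12\theta^\top H\theta-\langle g,\theta\rangle$ over $W_1^\perp$. The map $Q_H$ is linear and symmetric, and $g-HQ_Hg\in W_1$. Give adversary 1 a sufficiently small weight $w$, and put $\theta_g=-wQ_Hg$. Then for all $g\in K$,
$$0\in H\theta_g+\partial B(\theta_g)+wg.$$
So $\theta_g$ is the outcome for any target $p$ with $g\in\partial h(\theta_g-p)$. This includes $p=\theta_g$, since $\partial h(0)=K$.

Now write $F=\partial h(\xi)$, fix $g$ in its relative interior, and let the true target be $p=\theta_g-\xi$. Truthfulness says that $\theta_g$ minimizes $h(\cdot-p)$ over the convex set $\{\theta_{g'}:g'\in K\}$. Hence some $v\in F$ satisfies
$$\langle Q_Hv,\,g-g'\rangle\ge0\qquad\text{for all }g'\in K.$$

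Fix an allowed matrix $H_0$, take $H=H_0+t\sum_jx_jx_j^\top$, and let $t\to\infty$. Then $Q_H$ tends to the corresponding map $Q$ for $H_0$ and $W^\perp$, which has kernel $W$ and range $W^\perp$. By compactness of $F$, the last inequality holds for $Q$ and some $v\in F$.

Since $v\notin W$, the vector $Qv$ is nonzero. It is maximized over $K$ at $g$, and hence on all of $F$. Normalizing it gives $\sigma$. ∎

We use two consequences of Lemma 4.

**(V)** If $W$ is admissible, $a,b\notin W$ are exposed points, and $b-ca\in W$ with $c>0$, then $c=1$. Indeed, the lemma gives $c\le1$ for $F=\{a\}$ and $1/c\le1$ for $F=\{b\}$. For symmetric $K$, dropping the condition $c>0$ gives $|c|=1$.

**(F)** Let $K$ be a symmetric polytope, and let $\|\cdot\|_K$ be the norm with unit ball $K$. Let $\nu$ be a facet normal, scaled to equal 1 on its facet. Then every admissible $e$ satisfies $\langle\nu,e\rangle\in\{0,\pm\|e\|_K\}$. Indeed, either the facet meets $\mathbb Re$, or the lemma gives $\nu\perp e$.

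### A.4 The Classification

**Lemma 5.** If $K=\operatorname{conv}(\mathcal X\cup-\mathcal X)$ is locally truthful, then $\mathcal X$ is standard up to an invertible linear map.

*Proof.* The case $d=1$ is immediate, so let $d\ge2$.

**Step 1: unimodularity.** The exposed points of $K$ lie in $\pm\mathcal X$. By Straszewicz's theorem, $K$ is their closed convex hull. Applying (V) to the span of all but one vector of a basis gives:

*(i) In any basis of exposed points, every exposed point has coordinates in $\{0,\pm1\}$.*

So $K$ is a polytope. Let $U=-U$ be its vertex set. By (i), minimal linear dependencies in $U$ can be written with coefficients $\pm1$. Also, since no coordinate can be $1/2$:

*(ii) A list of vertices whose sum is twice a vertex is linearly dependent.*

We need one more property.

*(iii) Let $a\ne\pm b$ be vertices with $a+b\notin U$. Then $\|a+b\|_K=2$. Moreover, either $[a,b]$ is an edge, or $a+b=r+r'$ for vertices $r,r'\notin\{a,b\}$.*

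To prove (iii), write the matrix with columns $U$ in a basis taken from $U$. It contains an identity matrix. By (i) and basis exchange, its nonzero maximal minors are $\pm1$, so it is totally unimodular.

By the Hoffman–Kruskal theorem, the polyhedron $\{\mu\ge0:\sum_v\mu_vv=a+b\}$ has integral vertices. The minimum of $\sum_v\mu_v$ over it is $\|a+b\|_K$. This is a positive integer at most 2, and it is not 1 because $a+b\notin U$.

If the minimizer is unique, the midpoint of $[a,b]$ has a unique representation as a convex combination of vertices, so $[a,b]$ is an edge. Otherwise a second integral minimizer gives $r$ and $r'$.

**Step 2: a dichotomy.** Call a vertex *split* if it is a sum of two vertices. Suppose $a=c+c'$ is split. By (i) and (ii), the only vertices in the plane of $c$ and $c'$ are $\pm c,\pm c',\pm a$.

If $c-c'=r+r'$ for vertices $r,r'$, then $a+r+r'=2c$. By (ii), $r$ and $r'$ lie in that plane, which forces $\{r,r'\}=\{c,-c'\}$. So (iii) shows that $[c,-c']$ is an edge. Its direction is $a$, and the normals of the facets containing it span $a^\perp$.

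Let $b$ be adjacent to $a$, and suppose $a-b\notin U$. Then $\|a-b\|_K=2$. Each of the normals above satisfies $|\langle\nu,a-b\rangle|\le1$, so it vanishes on $a-b$ by (F). This makes $b$ parallel to $a$, which is impossible.

Hence $a-b\in U$, and $b=a+(b-a)$ is split. The graph of a polytope is connected, so either all vertices are split or none is.

**Step 3: all vertices are split.** By Step 2, adjacent vertices differ by a vertex. Choose a vertex $g$ and neighbors $a_1,\dots,a_{d-1}$ that together form a basis. Put $b_i=g-a_i\in U$. We claim that for $i\ne j$,
$$a_i-a_j\in U\quad\text{or}\quad a_i-b_j\in U.\tag{4}$$

The vector $a_i+a_j=2g-b_i-b_j$ is not a vertex, by (i). If $[a_i,a_j]$ is an edge, then (4) holds.

Otherwise, (iii) gives $a_i+a_j=r+r'$, and so $r+r'+b_i+b_j=2g$. By (ii), $r$ and $r'$ lie in the span of $g,a_i,a_j$. Write $r=\alpha g+\beta a_i+\gamma a_j$. Applying (i) to both $r$ and $r'$ gives $\beta,\gamma\in\{0,1\}$. Also $\alpha\ne0$, since $r\notin\{0,a_i,a_j,a_i+a_j\}$.

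After swapping $r$ and $r'$ if necessary, $\alpha=1$. In the basis $g,b_1,\dots,b_{d-1}$, the coordinate of $r$ on $g$ is $1+\beta+\gamma$. Hence $r=g$ and $r'=a_i-b_j$, which proves (4).

Statement (4) is unaffected by exchanging any $a_j$ with $b_j$. So we may assume $a_1-a_j\in U$ for all $j\ge2$. For distinct $i,j\ge2$,
$$(a_1-a_i)+(a_1-a_j)+(a_i-b_j)+g=2a_1,$$
and the four summands are independent. By (ii), $a_i-b_j\notin U$, so $a_i-a_j\in U$. In the coordinates $e_i=a_i$ and $e_d=g$, the set $U$ therefore contains every $e_i-e_j$ with $i\ne j$ in $\{0,\dots,d\}$.

Write any vertex as $\sum_{i=0}^du_ie_i$ with integers $u_i$ summing to zero, and let $I=\{i:u_i>0\}$. Take a spanning tree on $\{0,\dots,d\}$ with exactly one edge leaving $I$. In the basis given by this tree, the coordinate on that edge is $\pm\sum_{i\in I}u_i$. By (i) this sum is 1, so the vertex is some $e_i-e_j$. Thus $K$ has type A.

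**Step 4: no vertex is split.** There is now no minimal dependency of size three. If $U$ consists of a basis and its negatives, then $K$ has type C. Otherwise there is a minimal dependency $v_1+\dots+v_k=0$ with $k\ge4$.

If $[v_1,v_2]$ were an edge, then $W=\operatorname{span}(v_1-v_2,v_4,\dots,v_k)$ would be admissible, with $v_1\notin W$ and $v_3+2v_1\in W$. This contradicts (V).

So (iii) gives four vertices $v_1,v_2,-r,-r'$ that sum to zero, with no two opposite. No two are equal either, since extremality would then force an opposite pair. They form a minimal dependency, and we may take $k=4$.

Suppose $d=3$. Another vertex would have two or three nonzero coordinates in the basis $v_1,v_2,v_3$. Two would make it split. With three, it would be $u=v_1+v_2-v_3$ up to sign and order, and $u+v_4=-2v_3$ contradicts (ii). So $U=\{\pm v_1,\dots,\pm v_4\}$, and $K$ is a linear image of the cube.

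Suppose $d>3$, and take a vertex $b$ outside the span of the $v_i$. At most one segment $[b,v_i]$ is an edge. Indeed, if $[b,v_1]$ and $[b,v_2]$ were both edges, then $W=\operatorname{span}(b-v_1,b-v_2,v_4)$ would contain $v_3+2b$ but not $b$, contradicting (V). Likewise, at most one $[b,-v_i]$ is an edge.

Choose $v=v_i$ for which neither segment is an edge. By (iii),
$$b+v=r+r',\qquad b-v=u+u',$$
for vertices $r,r'\notin\{b,v\}$ and $u,u'\notin\{b,-v\}$. These four vertices sum to $2b$, so they are dependent. By extremality:

- No two are opposite, since the other two would then equal $b$.
- We have $r\ne r'$ and $u\ne u'$, since $(b\pm v)/2$ is not a vertex.
- An equality such as $r=u$ would give $2v=r'-u'$, and hence $r'=v$.

So the dependency is minimal and reads $\pm r\pm r'\pm u\pm u'=0$, where we may assume at most two signs are positive. Adding it to $r+r'+u+u'=2b$ writes $b$ as a sum of at most two of the four vertices. But $b$ is nonzero, differs from all four, and is not split. This rules out $d>3$.

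**Step 5: the remaining features.** Apply (F) to a feature $x\ne0$.

In type C, the facet normals are the sign vectors. Start from one that agrees with $x$ and flip a coordinate $i$ in the support of $x$. This gives $|x_i|\in\{\|x\|_1/2,\|x\|_1\}$, so $x$ is a multiple of $e_i$ or of $e_i\pm e_j$.

In type A, write $x=\sum_{i=0}^dx_ie_i$ with $\sum_ix_i=0$. Then $\|x\|_K=\sum_i(x_i)_+$, and each functional $x\mapsto x_i$ is a facet normal. So every nonzero $|x_i|$ equals $\|x\|_K$, and $x$ is a multiple of some $e_i-e_j$.

For the cube, $x$ is a multiple of a vector in $\{0,\pm1\}^3$. By symmetry, it remains to exclude $(1,1,0)$. The functional $(1,-1,-2)$ vanishes on this vector and on the vertex $(1,-1,1)$. It takes the values 4 and 2 at the vertices $(1,-1,-1)$ and $(1,1,-1)$, which contradicts (V). ∎

**Proof of Theorem 3(b).** Combine Lemmas 3 and 5. ∎

**Proof of Theorem 3(c).** Suppose logistic regression is truthful, and let $K=\operatorname{conv}(\mathcal X\cup-\mathcal X)$. At a model $\bar\theta$, the gradient of the loss on $v=yx$ is
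$$g(v)=-\frac{v}{1+\exp\langle\bar\theta,v\rangle},\qquad\text{so that}\qquad g(-v)=-\exp\langle\bar\theta,v\rangle\,g(v).\tag{5}$$
In particular $K_0=K/2$. Local truthfulness is invariant under scaling. By Lemmas 3 and 5, $K$ is a polytope and $\pm\mathcal X$ lies on finitely many rays.

For small $\bar\theta$, the length of $g(v)$ increases along each ray within $K$. So $K_{\bar\theta}$ is the convex hull of the images of the finitely many outermost points. By continuity, $g(a)$ is a vertex of $K_{\bar\theta}$ for every vertex $a$ of $K$.

Take an edge $[a,b]$ of $K$ and a small $\bar\theta$ with $\langle\bar\theta,a-b\rangle\ne0$. Let $\nu$ be the scaled normal of a facet of $K_{\bar\theta}$ met by the ray through $g(a)+g(b)$. The numbers $\langle\nu,g(a)\rangle$ and $\langle\nu,g(b)\rangle$ are at most 1, and their sum tends to 2 as $\bar\theta\to0$. So both are positive.

The hyperplane $\nu^\perp$ is spanned by edge directions of that facet, so it is admissible for $K_{\bar\theta}$. Lemma 3 and (V) give
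$$\langle\nu,g(a)\rangle=\langle\nu,g(b)\rangle\qquad\text{and}\qquad\langle\nu,g(-a)\rangle=\langle\nu,g(-b)\rangle .$$
By (5), $\langle\bar\theta,a\rangle=\langle\bar\theta,b\rangle$, which is a contradiction. ∎
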